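# Priors for second-order unbiased Bayes estimators in non-regular and non-ergodic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartigan (1965) and Sakai, Matsuda and Kubokawa (2024) characterized the priors that remove the leading bias of the posterior mean when the likelihood is smooth and the information has a deterministic limit. We extend this characterization to models in which both properties may fail. If the estimator converges at rate $\epsilon_n$ and its normalized mean squared error matrix tends to $V$, its bias under the prior $\pi$ is $\epsilon_n^2\pi^{-1}\operatorname{div}(\pi V)+o(\epsilon_n^2)$. An averaged form of this expansion holds for arbitrary dependent data under first-order assumptions alone. The expansion holds locally uniformly under a further condition that allows jumps, cusps, parameter-dependent support and random limiting information. We deduce a necessary and sufficient condition for an asymptotically unbiased prior to exist, and we find the prior in models of each of these types.

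## 1. Introduction

### 1.1. Background

One way to select a prior without subjective information is to require good frequentist behavior of the resulting estimator. Hartigan (1965) applied this principle to bias. In a regular i.i.d. model the posterior mean has bias of order $n^{-1}$, and he called a prior asymptotically unbiased if it cancels this term. For a scalar parameter, that prior is the Fisher information. The idea is a Bayesian counterpart of the score adjustment of Firth (1993). Meng and Zaslavsky (2002) studied priors that give exact unbiasedness.

Sakai et al. (2024) extended Hartigan's expansion to non-i.i.d. models and showed that an integrability condition decides whether the prior exists. Miyata and Yanagimoto (2024) obtained the expansion for independent observations. Yano (2026) allowed general rates and losses. He also removed the bias when integrability fails, by replacing the posterior with the invariant measure of a diffusion.

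### 1.2. Motivation and contributions

These results rest on a third-order Taylor expansion of the log-likelihood. Their equations for the prior also require the normalized Hessian to be deterministic, at least in the limit. The first requirement excludes change points, cusps and unknown endpoints. The second excludes non-ergodic problems such as volatility estimation over a fixed time span.

First-order theory for such models is classical (Ibragimov and Has'minskii, 1981; Dohnal, 1987). The second-order work closest to ours concerns truncated families, where the posterior can be expanded explicitly. Akahira (2017) gave expansions of Bayes estimators for these families, and Hashimoto (2019) and Yoshioka and Tanaka (2025) derived moment matching priors. With a cusp or a jump between two positive density values, the limiting posterior is driven by a fractional Brownian motion or by Poisson processes, and those methods do not apply.

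We show that the second-order bias can be found without expanding the likelihood, because it is determined by the first-order risk. We make three contributions. First, we prove one bias formula for regular, non-regular and non-ergodic models (Theorems 1 and 2). The expectation of the remainder is bounded in the proof, whereas Sakai et al. (2024) assume it to be negligible. Second, we extend their existence criterion and construction to these models (Theorem 3). Third, we derive the priors in examples. Those for the jump, cusp and volatility models appear to be new. In the last of these, the Fisher information is finite but is in general the wrong prior.

The proofs use two old ideas. One is that, under the Bayesian joint law, the parameter and independent posterior draws are exchangeable. This symmetry underlies the Markov chain of Eaton (1992), and a related duality between Bayes and unbiased estimation is described by Noorbaloochi and Meeden (2015). The other is Lindeberg's device of expanding in one observation at a time. The main new step is Lemma A.3, which allows us to pass from averages over the prior to a single parameter value.

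## 2. Main results

### 2.1. Second-order bias of Bayes estimators

We first evaluate the bias averaged against a test function, and then at each parameter value. Proofs are given in Appendix A.

Let the data $X$ have a jointly measurable density $f_n(x\mid\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^p$. A prior is a positive, continuously differentiable function $\pi$ on $\Theta$, not necessarily integrable. Its posterior mean is $\hat\theta^B$. Let $\Delta_n$ be a diagonal matrix of positive rates whose largest entry $\epsilon_n$ tends to zero. Put
$$
b_n(\theta)=E_\theta(\hat\theta^B)-\theta,\qquad
V_n(\theta)=\Delta_n^{-1}E_\theta\{(\hat\theta^B-\theta)(\hat\theta^B-\theta)^{\mathsf T}\}\Delta_n^{-1}.
$$
For a matrix function $M$, the vector $\operatorname{div}M$ has components $\sum_s\partial M_{rs}/\partial\theta_s$.

**Assumption 1.** (i) For large $n$, the posterior is proper almost surely under every $\theta$. For every compact $K\subset\Theta$ and every $q>0$,
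$$
\limsup_{n\to\infty}\ \sup_{\theta\in K}E_\theta\int|\Delta_n^{-1}(t-\theta)|^q\,\pi(t\mid X)\,dt<\infty .
$$
(ii) For every $\theta$, the matrix $V_n(\theta)$ converges to a limit $V(\theta)$.

Both conditions belong to first-order theory. Lemma B.1 gives sufficient conditions and a formula for $V$.

**Theorem 1.** *Under Assumption 1, every twice continuously differentiable function $h$ with compact support in $\Theta$ satisfies*
$$
\int h\,\Delta_n^{-1}b_n\,\pi\,d\theta=-\int V\Delta_n\nabla h\;\pi\,d\theta+o(\epsilon_n).\tag{1}
$$
*Any other prior that satisfies Assumption 1(i) also satisfies Assumption 1(ii), with the same $V$.*

Theorem 1 needs neither smoothness of the likelihood nor independence. A pointwise statement requires more, since the bias can oscillate (Remark B.1).

We write nearby parameter values as $\theta+\Delta_nu$ and require smoothness in the base point $\theta$ only, with $u$ held fixed. The data may first be transformed in a way that depends on $\theta$, so that a moving singularity is held in place.

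**Assumption 2.** Each point of $\Theta$ is the center of an open ball $G$ with closure in $\Theta$ such that, for some $\gamma\in(0,1)$ and $a,C>0$, the following hold for all large $n$.

(i) The data consist of independent blocks $X_1,\dots,X_N$, where $N\ge1$ may depend on $n$. For $\theta\in G$, there is a bimeasurable bijection $T_{i\theta}$ from the sample space of $X_i$ onto a $\sigma$-finite measure space $(\Omega_i,\nu_i)$. When the true parameter is $\theta+\Delta_nu$ with $|u|\le\epsilon_n^{-\gamma}$, the variable $T_{i\theta}(X_i)$ has density
$$
p_i(\omega;\theta,u)=\chi_i(\omega,u)\exp\{l_i(\omega;\theta,u)\}.
$$
Here $\chi_i\ge0$ and $l_i$ are finite and jointly measurable, and $l_i$ is twice continuously differentiable in $\theta$.

(ii) For each $R\in[1,\epsilon_n^{-\gamma}]$, there are measurable functions $M_i:\Omega_i\to[1,\infty)$ and $\eta_i:\Omega_i\to[0,1]$ with the following properties for all $\theta\in G$ and $|u|\le R$. First, $|\partial_\theta^kl_i|\le M_i$ for $k=1,2$. Second, wherever $\eta_i(\omega)<1$, we have $p_i(\omega;\theta,u)>0$ and
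$$
\left|\partial_\theta^k\log\frac{p_i(\omega;\theta,u)}{p_i(\omega;\theta,0)}\right|\le\eta_i(\omega)\qquad(k=0,1,2).
$$

(iii) With $d_i=\sup_{\theta\in G,\,|u|\le R}\int M_i^4\eta_i^2\,p_i(\cdot\,;\theta,u)\,d\nu_i$,
$$
\max_i\sup_{\theta\in G}\int M_i^4\,p_i(\cdot\,;\theta,0)\,d\nu_i\le CR^a,\qquad
\sum_{i=1}^N\min(1,d_i)\le CR^a .
$$

The function $\eta_i$ measures the influence of block $i$ on the local likelihood. It may equal one for an observation near a jump or an endpoint. Dependent data can be treated as one block with $\eta_1\equiv1$, in which case the second bound in (iii) is automatic.

**Theorem 2.** *Under Assumptions 1 and 2, $V$ has locally Lipschitz first derivatives and $V_n\to V$ locally uniformly. Moreover, uniformly on compact subsets of $\Theta$,*
$$
\Delta_n^{-1}b_n=\pi^{-1}\operatorname{div}(\pi V\Delta_n)+o(\epsilon_n).\tag{2}
$$

If the rates have different orders, (2) gives the leading term for the slowest coordinates and an upper bound for the others. With a common rate it gives the following characterization.

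**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $\Delta_n=\epsilon_nI_p$. Then, locally uniformly,*
$$
E_\theta(\hat\theta^B)-\theta=\epsilon_n^2\{V(\theta)\nabla\log\pi(\theta)+\operatorname{div}V(\theta)\}+o(\epsilon_n^2).\tag{3}
$$
*If $V$ is positive definite, the bias is $o(\epsilon_n^2)$ at every $\theta$ if and only if*
$$
\nabla\log\pi=-V^{-1}\operatorname{div}V\equiv\phi .\tag{4}
$$

We call a prior with this property asymptotically unbiased.

### 2.2. Existence of asymptotically unbiased priors

By Theorem 1, $\phi$ does not depend on the prior. By Theorem 2, it is locally Lipschitz and hence differentiable almost everywhere. As in Sakai et al. (2024), existence therefore reduces to the Poincaré lemma.

**Theorem 3.** *Let $\Theta$ be convex. Suppose that the assumptions of Corollary 1 hold for some prior and that $V$ is positive definite. The following are equivalent.*

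*(a) For every compact $K\subset\Theta$, some prior satisfying Assumption 1 has bias $o(\epsilon_n^2)$ on $K$.*

*(b) Equation (4) has a positive solution on $\Theta$.*

*(c) Almost everywhere, $\partial\phi_r/\partial\theta_s=\partial\phi_s/\partial\theta_r$ for all $r,s$.*

**Corollary 2.** *Under these equivalent conditions, fix $c\in\Theta$. The solution of (4) is unique up to a constant factor and is given by*
$$
\pi(\theta)\propto\exp\left\{\int_0^1(\theta-c)^{\mathsf T}\phi\bigl(c+z(\theta-c)\bigr)\,dz\right\}.\tag{5}
$$
*If it satisfies Assumption 1(i), it is asymptotically unbiased on all of $\Theta$. For $p=1$, condition (c) always holds and $\pi\propto1/V$.*

## 3. Examples

We begin with regular models and then turn to three classes outside the regular theory. In Examples 2–4, $\Theta$ is bounded and Assumptions 1 and 2 hold for every bounded prior, including the priors displayed. The verifications are in Appendix C.

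**Example 1** (Regular models). Let the observations be independent, with positive densities $f_i(x\mid\theta)$ that are three times continuously differentiable in $\theta$. Suppose that, on a neighborhood of each point, the derivatives of $\log f_i$ of orders one to three are bounded by functions $M_i(x)\ge1$ with $\sup_{i,\theta}E_\theta M_i^6<\infty$. Then Assumption 2 holds with $\Delta_n=n^{-1/2}I_p$.

When Assumption 1 holds with the usual limit $V=I^{-1}$, where $I$ is the limiting Fisher information per observation, (4) becomes
$$
\frac{\partial\log\pi}{\partial\theta_t}=\sum_{r,s}(I^{-1})_{rs}\frac{\partial I_{tr}}{\partial\theta_s}.
$$
This is Hartigan's equation. The equation of Sakai et al. (2024) takes the same form under the Bartlett identities.

**Example 2** (Jumps, cusps and kinks). Let the observations be i.i.d. with density
$$
f(x\mid\theta)=\exp\{\psi_0(x,\theta)+\psi_1(x,\theta)(x-\theta)_+^\alpha\}\qquad(0\le x\le1,\ 0<\theta<1),
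$$
where $\psi_0,\psi_1$ are smooth and $z_+^0=1(z>0)$. Put $\lambda(\theta)=\exp\psi_0(\theta,\theta)$ and $\beta(\theta)=\psi_1(\theta,\theta)$, and assume that $\beta$ never vanishes. Let $\Theta$ be an interval with closure in $(0,1)$. Corollary 1 gives the following.

| Singularity | Order $\epsilon_n^2$ of the bias | Asymptotically unbiased prior |
|---|---|---|
| $\alpha=0$ | $n^{-2}$ | $\lambda^2/v_0(\beta)$ |
| $0<\alpha<1/2$ | $n^{-2/(2\alpha+1)}$ | $(\lambda\beta^2)^{2/(2\alpha+1)}$ |
| $1/2<\alpha\le1$ | $n^{-1}$ | the Fisher information $I$ |

The positive function $v_0$, defined in Appendix C.2, is the same for all models of this form. For a jump with constant ratio $e^\beta$, the prior is simply $\lambda^2$. The last row shows that Hartigan's prior remains valid for some non-differentiable likelihoods.

**Example 3** (Two unknown endpoints). Let the observations be i.i.d. with density $e^{\psi(x,\theta)}1(\theta_1<x<\theta_2)$, where $\psi$ is smooth for $x\in[0,1]$ and $0<\theta_1<\theta_2<1$. Let $\Theta$ be a rectangle with closure in this parameter region, and put $\lambda_r(\theta)=\exp\psi(\theta_r,\theta)$.

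Then $\epsilon_n=1/n$ and $V=\operatorname{diag}(\lambda_1^{-2},\lambda_2^{-2})$, so $\phi_r=2\,\partial\log\lambda_r/\partial\theta_r$. An asymptotically unbiased prior exists if and only if
$$
\frac{\partial^2}{\partial\theta_1\partial\theta_2}\log\frac{\lambda_1}{\lambda_2}=0 .
$$
This condition fails when $e^{\psi}$ is proportional in $x$ to $e^{\theta_1x}$. It holds for truncations of a fixed smooth positive density $f_0$, and then
$$
\pi(\theta)\propto\left\{f_0(\theta_1)f_0(\theta_2)\Big/\int_{\theta_1}^{\theta_2}f_0(x)\,dx\right\}^2 .
$$

**Example 4** (Volatility over a fixed time span). Let $X_0=0$ and
$$
X_k=X_{k-1}+n^{-1/2}\exp\{\psi(X_{k-1},\theta)\}\,e_k\qquad(k=1,\dots,n),
$$
where the $e_k$ are independent standard normal variables. Assume that $\psi$ is smooth. For $\theta$ in bounded sets, assume that $\psi$ and each of its derivatives are bounded and that $\inf\partial_\theta\psi>0$. Let $\Theta$ be a bounded interval.

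The limiting information is the random variable
$$
J=2\int_0^1\{\partial_\theta\psi(Y_s,\theta)\}^2ds,\qquad dY_s=e^{\psi(Y_s,\theta)}dW_s,\quad Y_0=0,
$$
where $W$ is a Brownian motion. Here $\epsilon_n=n^{-1/2}$, and the asymptotically unbiased prior is the harmonic mean of $J$:
$$
\pi(\theta)\propto1/E_\theta(J^{-1}).
$$

The limiting Fisher information per observation is the arithmetic mean $E_\theta J$, which is in general a different prior. To see this, take $\psi=\theta w(x)$ with $w$ nonconstant. The law of $Y$ has full support among continuous paths starting at zero, so $J$ is nondegenerate and $E_\theta(J)E_\theta(J^{-1})>1$. This product tends to one as $\theta\to-\infty$, because $Y\to0$. The two priors are therefore not proportional on a sufficiently long interval, and the Fisher information prior leaves a bias of order $n^{-1}$.

## Appendix A. Proofs of the main theoretical results

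We drop the index $n$ from $\Delta_n$ and $\epsilon_n$, and take $n$ large. The letter $C$ denotes constants that do not depend on $n$. Let $B_R=\{u:|u|\le R\}$ and
$$
Z_\theta(u)=f_n(X\mid\theta+\Delta u)/f_n(X\mid\theta).
$$
For a Borel function $g(u,v)$, let $\langle g\rangle$ be its mean, given $X$, when $\theta+\Delta u$ and $\theta+\Delta v$ are independent posterior draws. Thus $E_\theta\langle v\rangle=\Delta^{-1}b_n$ and $E_\theta\langle vu^{\mathsf T}\rangle=V_n$. Put $\|g\|_q=\sup|g(u,v)|/(1+|u|+|v|)^q$.

For a nonnegative integrable function $Z$ on $B_R$, define
$$
Q_R(Z)=\frac{\int_{B_R}\int_{B_R}g(u,v)Z(u)Z(v)\,du\,dv}{\bigl(\int_{B_R}Z\bigr)^2},
$$
with value zero if the denominator vanishes. Fix $\gamma\in(0,1)$, taken from Assumption 2 when that assumption is in force. Let $R_n$ be the largest power of two not exceeding $\epsilon^{-\gamma}$, and set
$$
\Gamma_\theta(g)=E_\theta Q_{R_n}(Z_\theta).
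$$
This is the integral of $g$ against a finite measure that does not involve the prior.

### A.1. Proof of Theorem 1

**Lemma A.1.** *Suppose that Assumption 1(i) holds. Let $K\subset O\subset\Theta$, with $K$ compact and $O$ open. There is a constant $C$ such that every bounded measurable $h$ vanishing outside $K$ satisfies*
$$
\left|\int_OE_\theta\langle h(\theta+\Delta u)v\rangle\,\pi(\theta)\,d\theta\right|\le C\epsilon^2\int|h| .
$$

*Proof.* Let $m(x)=\int f_n(x\mid t)\pi(t)\,dt$. Consider the measure on $\Theta^3$ with density
$$
\int_{\{0<m<\infty\}}m(x)^{-2}\prod_{j=0}^2\{f_n(x\mid t_j)\pi(t_j)\}\,dx,
$$
where $dx$ denotes the dominating measure. It describes the parameter $t_0$ and two posterior draws $t_1,t_2$, and it is invariant under permutations.

The function $h(t_1)\Delta^{-1}(t_2-t_0)$ is integrable. Indeed, after exchanging $t_0$ and $t_1$, the integral of its norm becomes $\int|h|\,E_\theta\langle|v-u|\rangle\,\pi\,d\theta<\infty$. The function changes sign when $t_0$ and $t_2$ are exchanged, so its integral is zero.

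It remains to bound the part with $t_0\notin O$. Choose $\delta>0$ such that $O$ contains the $\delta$-neighborhood of $K$. Exchanging $t_0$ and $t_1$ bounds this part by
$$
\int|h|\,E_\theta\langle|v-u|\,1(\epsilon|u|\ge\delta)\rangle\,\pi\,d\theta\le C\epsilon^2\int|h| .\qquad\square
$$

**Lemma A.2.** *Under Assumption 1(i), the following hold for each $q$, uniformly in $g$ and locally uniformly in $\theta$.*

*(a) $E_\theta\langle g\rangle=\Gamma_\theta(g)+O(\epsilon\|g\|_q)$.*

*(b) On an open set where $\pi$ is constant, the error in (a) is $O(\epsilon^2\|g\|_q)$.*

*(c) $\Delta^{-1}b_n=\Gamma_\theta(u)+\Gamma_\theta(uu^{\mathsf T}-uv^{\mathsf T})\,\Delta\nabla\log\pi+o(\epsilon)$.*

*Proof.* Conditioning both draws on $B_{R_n}$ changes $\langle g\rangle$ by at most
$$
\bigl\langle|g|\,1\{\max(|u|,|v|)>R_n\}\bigr\rangle+2(3R_n)^q\|g\|_q\,\langle1(|u|>R_n)\rangle .
$$
The bound also holds if the ball has no posterior mass and the conditional mean is set to zero. Its expectation is $O(R_n^{-k}\|g\|_q)$ for every $k$, hence $O(\epsilon^2\|g\|_q)$. In particular, the conditioned posterior has bounded expected moments.

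The conditioned posterior has density proportional to $Z_\theta w$, where
$$
w(u)=\frac{\pi(\theta+\Delta u)}{\pi(\theta)}=1+u^{\mathsf T}\Delta\nabla\log\pi(\theta)+o(\epsilon|u|)
$$
uniformly on $B_{R_n}$. If $w=1$, this proves (b).

In general $1/2\le w\le2$, since $\epsilon R_n\to0$. Hence the law proportional to $Z_\theta$ on $B_{R_n}$ also has bounded expected moments. Substituting the expansion of $w$ in the numerator and denominator of the conditional mean gives (a) and (c). $\square$

Lemmas A.1 and A.2(b) use only that $\pi$ is measurable and locally bounded away from zero and infinity.

To prove Theorem 1, apply Lemma A.1 with a relatively compact $O$ containing the support of $h$. Insert the expansion
$$
h(\theta+\Delta u)=h(\theta)+u^{\mathsf T}\Delta\nabla h(\theta)+O(\epsilon^2|u|^2)
$$
to obtain
$$
\int(h\,\Delta^{-1}b_n+V_n\Delta\nabla h)\,\pi\,d\theta=O(\epsilon^2).
$$
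Bounded convergence yields (1). The last assertion follows from $V_n=\Gamma_\theta(vu^{\mathsf T})+O(\epsilon)$, because $\Gamma_\theta$ does not involve the prior. $\square$

### A.2. Proof of Theorem 2

The main task is to bound the derivatives of $\Gamma_\theta$ uniformly in $n$.

**Lemma A.3.** *Suppose that Assumptions 1(i) and 2 hold. For each $q$, the function $\theta\mapsto\Gamma_\theta(g)$ is twice continuously differentiable on $G$. Its derivatives of orders zero to two are bounded by $C\|g\|_q$, uniformly in $n$ and $g$.*

*Proof.* We may assume that $g$ is real-valued and $\|g\|_q\le1$. For $R=1,2,4,\dots,R_n$, put
$$
\Phi=Q_R-Q_{R/2},\qquad F_R(\theta)=E_\theta\Phi(Z_\theta),
$$
with the convention $Q_{1/2}=0$. Then $\Gamma_\theta(g)=\sum_RF_R(\theta)$. We fix $R$ and bound the derivatives of $F_R$, with constants that do not depend on $R$.

*Step 1: derivatives with respect to the likelihood.* For a functional $\Psi$ of $Z$, let $D^j\Psi(Z)$ be the $j$th Fréchet derivative at zero of $\xi\mapsto\Psi(Ze^\xi)$. Here $\xi$ ranges over bounded Borel functions on $B_R$, with the supremum norm.

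Let $S\ge0$ be a bounded functional satisfying
$$
S(Ze^\xi)\le e^{2\|\xi\|}S(Z).\tag{A.1}
$$
We call $\Psi$ *$S$-bounded* if all its derivatives exist, each is an integral against a finite signed measure in each argument, and $\|D^j\Psi(Z)\|\le C_jS(Z)$ for all $j\ge0$.

Let $\tau(Z)$ be the fraction of $\int_{B_R}Z$ that lies outside $B_{R/2}$. Set $\tau=1$ if $R=1$ or $\int_{B_{R/2}}Z=0$. Then $\tau$ satisfies (A.1). We claim that $\Phi$ is $S$-bounded with $S=(3R)^q\tau$ and absolute constants $C_j$.

Derivatives of an exponentially tilted mean are joint cumulants. Hence the derivatives of a mean of $g$ are bounded by $C_j(3R)^q$, and those of $\tau$ are bounded by $C_j\tau$. This proves the claim when $\tau=1$. If $\tau=0$, then $\Phi$ vanishes under every tilt. Otherwise
$$
\Phi=\tau\{\tau m_{11}+(1-\tau)(m_{01}+m_{10})-(2-\tau)m_{00}\},
$$
where $m_{jk}$ is the conditional mean of $g$ given the regions containing $u$ and $v$. The index $0$ stands for $B_{R/2}$ and the index $1$ for $B_R\setminus B_{R/2}$. The product rule now proves the claim.

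*Step 2: differentiation in $\theta$.* Let $z_i(u)=p_i(\omega_i;\theta,u)/p_i(\omega_i;\theta,0)$. Below, $E$ denotes expectation over independent $\omega_i$ with densities $p_i(\cdot\,;\theta,0)$. Likelihood ratios are unchanged by bijections of the sample space, so Fubini's theorem gives $F_R(\theta)=E\,\Phi(\prod_iz_i)$.

Let a dot, or $\partial$, denote differentiation in $\theta$ along a fixed unit vector. Put
$$
s_i=\dot l_i(\omega_i;\theta,0),\qquad t_i=\ddot l_i(\omega_i;\theta,0)+s_i^2,\qquad
\dot\xi_i(u)=\dot l_i(\omega_i;\theta,u)-s_i,
$$
and let $\ddot\xi_i$ be the derivative of $\dot\xi_i$. Define
$$
\begin{aligned}
L_{i1}\Psi(Z)&=E\bigl\{s_i\Psi+D\Psi[\dot\xi_i]\bigr\},\\
L_{i2}\Psi(Z)&=E\bigl\{t_i\Psi+D\Psi[2s_i\dot\xi_i+\ddot\xi_i]+D^2\Psi[\dot\xi_i,\dot\xi_i]\bigr\}.
\end{aligned}\tag{A.2}
$$
In (A.2), $Z$ is fixed, and $\Psi$ and its derivatives are evaluated at $Zz_i$. Write $Z_{-i}$ and $Z_{-ij}$ for the products of the $z_k$ with the indicated factors omitted. The product rule gives
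$$
\dot F_R=\sum_iE\,L_{i1}\Phi(Z_{-i}),\qquad
\ddot F_R=\sum_iE\,L_{i2}\Phi(Z_{-i})+\sum_{i\ne j}E\,L_{i1}L_{j1}\Phi(Z_{-ij}).\tag{A.3}
$$

We justify the differentiation as follows. For fixed $\omega$, a change of $\theta$ multiplies $\prod_iz_i$ by a function bounded away from zero and infinity. The integrals defining $\Phi$ can therefore be differentiated by dominated convergence.

The first two derivatives of $\Phi\prod_ip_i$ are bounded by $CR^q(\sum_iM_i)^2\prod_ip_i$, with the densities taken at $u=0$. This bound is continuous in $\theta$ as an element of $L^1$, by Scheffé's lemma, the Cauchy–Schwarz inequality and the fourth moment condition. Generalized dominated convergence then gives (A.3) and the continuity of the derivatives.

*Step 3: the contribution of one block.* Let $A_i=\{\eta_i<1\}$ if $d_i\le1/2$, and let $A_i$ be empty otherwise. For $k=1,2$, put
$$
Y_{ik}=M_i^k1_{A_i^c}+\min(1,d_i),\qquad S_{ik}(Z)=E\{Y_{ik}S(Zz_i)\}.
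$$
The functional $S_{ik}$ is bounded and satisfies (A.1). We claim that if $\Psi$ is $S$-bounded, then $L_{ik}\Psi$ is $S_{ik}$-bounded, with constants depending only on those of $\Psi$.

By dominated convergence, $L_{ik}$ commutes with derivatives in fixed directions $\xi$ and preserves their representation by measures. Such derivatives of $\Psi$ are again $S$-bounded. It therefore suffices to prove $|L_{ik}\Psi|\le CS_{ik}$.

The part of (A.2) over $A_i^c$ is at most $CE\{M_i^k1_{A_i^c}S(Zz_i)\}$. For the part over $A_i$, we may assume $d_i\le1/2$. On this set $z_i=e^{\xi_i}$, and the norms of $\xi_i,\dot\xi_i,\ddot\xi_i$ are at most $\eta_i<1$. Let $\mu$ be the signed measure representing $D\Psi(Z)$, and write
$$
\Psi(Ze^\xi)=\Psi(Z)+\int(e^\xi-1)\,d\mu+r(\xi).
$$
Then $r(0)=0$, $Dr(0)=0$, and $\|D^2r(\xi)\|\le CS(Z)$ for $\|\xi\|\le1$. Thus $r$ contributes at most $CS(Z)E(M_i^2\eta_i^2)\le Cd_iS(Z)$.

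With $p_u=p_i(\cdot\,;\theta,u)$, the other two terms contribute exactly
$$
\Psi(Z)\int_{A_i}\partial^kp_0\,d\nu_i+\int\left\{\int_{A_i}\partial^k(p_u-p_0)\,d\nu_i\right\}\mu(du).\tag{A.4}
$$
We have $p_u\le ep_0$ on $A_i$ and $\eta_i=1$ on $A_i^c$. Hence $\int M_i^4p_u\,d\nu_i$ is bounded in $\theta$, and the argument of Step 2 allows us to differentiate $\int p_u\,d\nu_i=1$ twice. Consequently,
$$
\left|\int_{A_i}\partial^kp_u\,d\nu_i\right|=\left|\int_{A_i^c}\partial^kp_u\,d\nu_i\right|\le2\int_{A_i^c}M_i^2p_u\,d\nu_i\le2d_i .
$$
So (A.4) is also at most $Cd_iS(Z)$ in absolute value.

Finally, $P(A_i)\ge1-d_i\ge1/2$, so (A.1) gives $S(Z)\le2e^2E\,S(Zz_i)$. This proves the claim.

*Step 4: summation.* Apply Step 3 to (A.3), twice for the terms with $i\ne j$. With $\tau=\tau(\prod_iz_i)$, we obtain
$$
|F_R|+|\dot F_R|+|\ddot F_R|\le CR^q\,E\left[\Bigl\{1+\Bigl(\sum_iY_{i1}\Bigr)^2+\sum_iY_{i2}\Bigr\}\tau\right].\tag{A.5}
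$$
At most $CR^a$ blocks have $d_i>1/2$, and each of them satisfies $EM_i^4\le CR^a$. The other blocks satisfy $E(M_i^41_{A_i^c})\le d_i$. Therefore $\sum_iEY_{ik}^j\le CR^{2a}$ for positive integers $j\le4/k$. Expanding the powers and using independence gives
$$
E\Bigl(\sum_iY_{i1}\Bigr)^4+E\Bigl(\sum_iY_{i2}\Bigr)^2\le CR^{8a}.
$$
By the Cauchy–Schwarz inequality, (A.5) is at most $CR^{q+4a}(E\tau)^{1/2}$.

The prior weight $w$ of Lemma A.2 lies in $[1/2,2]$. Thus $\tau(Z_\theta)\le4\langle1(|u|>R/2)\rangle$ for $R\ge2$, and Assumption 1(i) gives $E\tau\le C_kR^{-k}$ for every $k$. The bounds are summable over dyadic $R$, uniformly in $n$. Polarization gives the bound for the full Hessian. $\square$

We now prove Theorem 2. Let $G_0\subset G_1\subset G$ be concentric balls with strictly increasing radii. It suffices to prove the assertions on $G_0$. By Lemma A.3, the functions
$$
m_n=\Gamma_\theta(v)=\Gamma_\theta(u),\qquad W_n=\Gamma_\theta(vu^{\mathsf T}),\qquad U_n=\Gamma_\theta(uu^{\mathsf T}-uv^{\mathsf T})
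$$
are bounded in $C^2(G)$. Lemma A.2(a) gives $W_n=V_n+O(\epsilon)$, so $W_n\to V$ pointwise. By the Arzelà–Ascoli theorem, the convergence holds in $C^1(G)$, and $V$ has Lipschitz first derivatives. In particular, $V_n\to V$ uniformly on $G$.

Next we evaluate $m_n$. Let $\pi_0$ equal one on $G$ and $\pi$ elsewhere. The ratio $\pi_0/\pi$ is bounded away from zero and infinity, so $\pi_0$ satisfies Assumption 1(i). Let $\varrho$ be the uniform density on $B_1$, and fix $\theta^*\in G_0$. Apply Lemma A.1 to $\pi_0$, with $O=G_1$ and
$$
h(t)=\varrho\{\Delta^{-1}(t-\theta^*)\}/\det\Delta .
$$
Substitute $\theta=\theta^*+\Delta z$ and put $g_z(u,v)=\varrho(z+u)v$. Since $|z|\le1+|u|$ on the support of $g_z$, we have $\|g_z\|_{p+4}\le C(1+|z|)^{-p-3}$. Also, $\Gamma_\theta(g_z)=0$ for $|z|>R_n+1$. Lemmas A.1 and A.2(b) therefore give
$$
\int_{|z|\le R_n+1}\Gamma_{\theta^*+\Delta z}(g_z)\,dz=O(\epsilon^2).
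$$
By Lemma A.3, the integrand equals
$$
\Gamma_{\theta^*}(g_z)+\sum_s\Delta_{ss}z_s\frac{\partial\Gamma_\theta(g_z)}{\partial\theta_s}\Big|_{\theta=\theta^*}+O\{\epsilon^2(1+|z|)^{-p-1}\}.
$$
The same lemma allows integration in $z$ to be exchanged with differentiation in $\theta$. Since $\int g_z\,dz=v$ and $\int z_sg_z\,dz=-u_sv$, we conclude that
$$
m_n=\operatorname{div}(W_n\Delta)+O(\epsilon^2)=\operatorname{div}(V\Delta)+o(\epsilon)
$$
uniformly on $G_0$.

Return to the prior $\pi$. Lemma A.2(c) now gives
$$
\Delta^{-1}b_n-\pi^{-1}\operatorname{div}(\pi V\Delta)=\epsilon\,e_n+o(\epsilon),\qquad
e_n=\epsilon^{-1}(U_n-V)\Delta\nabla\log\pi .
$$
The sequence $e_n$ is bounded and equicontinuous. Theorem 1 and integration by parts show that $\int he_n\pi\,d\theta\to0$ for every smooth $h$ with compact support in $G_0$. Every uniform limit point of $e_n$ is therefore zero. Hence $e_n\to0$ uniformly, which proves (2). Corollary 1 follows at once. $\square$

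### A.3. Proof of Theorem 3 and Corollary 2

Suppose that (a) holds. By (3), $\phi$ is a gradient on every ball with closure in $\Theta$. Distributional derivatives commute and $\phi$ is locally Lipschitz, so (c) follows.

Suppose that (c) holds. On any relatively compact convex open set containing $c$, sufficiently fine mollifications of $\phi$ have symmetric Jacobians. By the Poincaré lemma, their line integrals as in (5) are potentials for them. These potentials and their gradients converge uniformly, so (5) solves (4). This gives (b). The solution is unique up to a factor because $\Theta$ is connected.

Suppose that (b) holds, with solution $\pi^*$, and let $\pi$ satisfy Assumption 1. Choose a smooth compactly supported $h:\Theta\to[0,1]$ that equals one near $K$. The ratio of $h\pi^*+(1-h)\pi$ to $\pi$ is bounded away from zero and infinity. This prior therefore satisfies Assumption 1(i), and by Theorem 1 also Assumption 1(ii) with the same $V$. Now (3) gives (a).

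The remaining assertions of Corollary 2 follow from Theorem 1 and Corollary 1. For $p=1$, note that $\phi=-(\log V)'$. $\square$

## Appendix B. Further discussion on the main theoretical results

The next lemma is a version of the results on Bayes estimators in Ibragimov and Has'minskii (1981, Chapter I). We include their argument in the form needed here.

**Lemma B.1.** *Let $\Theta$ and $\pi$ be bounded. Suppose that, for some $c,C,\varsigma>0$, all $\theta$ and all $u,v\in\Delta^{-1}(\Theta-\theta)$,*
$$
E_\theta|Z_\theta(u)-Z_\theta(v)|\le C|u-v|^\varsigma,\qquad E_\theta Z_\theta(u)^{1/2}\le Ce^{-c|u|^\varsigma}.\tag{B.1}
$$
*Suppose also that, for each $\theta$, the finite-dimensional distributions of $Z_\theta$ converge to those of a measurable process $Z^*$. Then Assumption 1 holds with*
$$
V(\theta)=E(\zeta\zeta^{\mathsf T}),\qquad\zeta=\lim_{R\to\infty}\frac{\int_{B_R}uZ^*(u)\,du}{\int_{B_R}Z^*(u)\,du}\quad\text{in }L^2 .
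$$
*If Assumption 2 also holds, then $V$ is positive definite.*

*Proof.* Let $\theta$ range over a compact set, and put $D=\int_{B_1}Z_\theta$. Since $Z_\theta(0)=1$, Markov's inequality and (B.1) give
$$
P_\theta\{D\le\operatorname{vol}(B_\delta)/2\}\le C\delta^\varsigma\qquad(0<\delta\le1).
$$
In particular, $D>0$ almost surely. Since the prior is integrable, the posterior is proper.

For $R\ge1$, let $N_R$ be the integral of $Z_\theta$ over the part of its domain where $R\le|u|<2R$. Divide this region into $O(R^p\rho^{-p})$ cells of diameter at most $\rho\le1$. Comparing $Z_\theta$ on each cell with its value at one point gives
$$
E_\theta N_R^{1/2}\le CR^p\rho^{-p}e^{-cR^\varsigma}+C(R^p\rho^\varsigma)^{1/2}.
$$
The posterior mass of the region is at most $\min(1,CN_R/D)$. Its expectation is thus at most $C\delta^\varsigma+C\delta^{-p/2}E_\theta N_R^{1/2}$. Choosing first $\delta$ and then $\rho$ as suitable negative powers of $R$ makes this $O(R^{-k})$ for any given $k$. This proves Assumption 1(i).

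By (B.1), Riemann sums approximate $\int_{B_R}Z_\theta$ and $\int_{B_R}uZ_\theta$ in $L^1$, uniformly in $n$. By Fatou's lemma, the same approximation and the bound for $D$ hold for $Z^*$. Hence the posterior mean of $u$ conditioned on $B_R$ converges in law to the displayed ratio, jointly for finitely many $R$. It is bounded by $R$, and by Assumption 1(i) it differs from $\langle u\rangle$ by $O(1/R)$ in $L^2$. The ratios are therefore Cauchy in $L^2$, and $V_n\to E(\zeta\zeta^{\mathsf T})$.

Finally, suppose that $e^{\mathsf T}V(\theta)e=0$ for a unit vector $e$. Choose $\delta>0$ with $E_\theta|Z_\theta(\delta e)-1|\le1/2$. The event $e^{\mathsf T}\Delta^{-1}(\hat\theta^B-\theta)\le\delta/2$ has probability tending to one under $\theta$. Its probability under $\theta+\delta\Delta e$ is thus at least $1/2-o(1)$. It follows that
$$
e^{\mathsf T}V_n(\theta+\delta\Delta e)\,e\ge\delta^2/8-o(1).
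$$
This contradicts the locally uniform convergence of $V_n$ to a continuous limit in Theorem 2. $\square$

For i.i.d. models, (B.1) holds with $\Delta=n^{-1/\kappa}I_p$ and $\varsigma=\kappa/2$ whenever
$$
H^2(t,t')\equiv\int\{f(x\mid t)^{1/2}-f(x\mid t')^{1/2}\}^2dx\asymp|t-t'|^\kappa\qquad(t,t'\in\Theta).\tag{B.2}
$$
Indeed, the two product laws have affinity $(1-H^2/2)^n$ and $L^1$ distance at most $2(nH^2)^{1/2}$.

**Remark B.1.** Assumption 2 cannot simply be omitted from Theorem 2. Let $X\sim N\{\theta+\epsilon^{3/2}\sin(\theta/\epsilon),\epsilon^2\}$, with the flat prior on $\mathbb R$. The posterior density of $z=(t-X)/\epsilon$ is proportional to
$$
\exp\bigl[-\{z+\epsilon^{1/2}\sin(X/\epsilon+z)\}^2/2\bigr].
$$
Since $\int z^2\sin(x+z)e^{-z^2/2}dz=0$ for every $x$, the posterior mean of $z$ is $O(\epsilon)$, uniformly in $X$. Assumption 1 thus holds with $V=1$, but
$$
b_n(\theta)=\epsilon^{3/2}\sin(\theta/\epsilon)+O(\epsilon^2).
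$$

**Remark B.2.** We do not claim that Assumption 2 holds for every dependent model allowed by Sakai et al. (2024). Theorem 1 applies regardless of the dependence. Under Assumption 1 with a common rate, any locally uniform limit of $\epsilon^{-2}\pi b_n$ equals $\operatorname{div}(\pi V)$ in the sense of distributions. Thus $\operatorname{div}(\pi V)=0$ is always necessary for a locally uniform bias of order $o(\epsilon^2)$.

## Appendix C. Derivations of asymptotically unbiased priors for various models

For Examples 2–4 we verify Assumption 2 and the conditions of Lemma B.1. The arguments also apply to a slightly larger parameter set, so the resulting priors are bounded on $\Theta$. We write $t=\epsilon u$, take $\gamma=1/2$, and let $\theta^0$ be the center of a small ball $G$.

### C.1. Regular models

Take $T_{i\theta}$ to be the identity, $\chi_i=1$ and $l_i=\log f_i(\omega\mid\theta+t)$. By the mean value theorem we can take $\eta_i=\min(1,C\epsilon RM_i)$. Then $d_i\le CR^2/n$, and Assumption 2 holds.

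### C.2. Jumps, cusps and kinks

Put $\kappa=\min(2\alpha+1,2)$, $\epsilon=n^{-1/\kappa}$ and $D_t(z)=(z-t)_+^\alpha-z_+^\alpha$.

*Assumption 2.* Choose a small $\delta>0$ and a smooth function $\varrho$, compactly supported in $(0,1)$, that equals one on $[\theta^0-\delta,\theta^0+\delta]$. If $G$ is small, then
$$
x_\theta(\omega)=\omega+(\theta-\theta^0)\varrho(\omega)
$$
is an increasing diffeomorphism of $[0,1]$. Let $T_{i\theta}$ be its inverse. Take $\chi_i=1$ and
$$
l_i=\log f\{x_\theta(\omega)\mid\theta+t\}+\log x_\theta'(\omega).
$$

For $|\omega-\theta^0|\le\delta$, the singular factor in $l_i$ is $(\omega-\theta^0-t)_+^\alpha$, which does not involve $\theta$. For other $\omega$ we have $|x_\theta(\omega)-\theta|>\delta$, so $l_i$ has bounded derivatives in $(\theta,t)$. We can therefore take $M_i$ constant and
$$
\eta_i=\min\bigl[1,\ C\epsilon R+C\{(\omega-\theta^0+\epsilon R)_+^\alpha-(\omega-\theta^0-\epsilon R)_+^\alpha\}\bigr].
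$$
The densities are bounded and $\int_0^1\eta_i^2\,d\omega\le C(\epsilon R)^\kappa$. Hence $\sum_id_i\le CR^\kappa$.

*Condition (B.2).* We have
$$
\xi_t(x)\equiv\log\frac{f(x\mid\theta+t)}{f(x\mid\theta)}=\psi_1(x,\theta+t)D_t(x-\theta)+tS(x)+O(t^2),\tag{C.1}
$$
where $S=\partial_\theta\psi_0+(\partial_\theta\psi_1)(x-\theta)_+^\alpha$ is bounded. The densities are bounded away from zero and infinity, so $H^2(\theta,\theta+t)\asymp\int\xi_t^2$.

For $\alpha<1/2$, scaling gives $\int\xi_t^2\sim c_\alpha\beta^2|t|^\kappa$ uniformly in $\theta$, where $c_\alpha=\int_{\mathbb R}D_1^2$. For $\alpha>1/2$, the map $\theta\mapsto\log f(\cdot\mid\theta)$ is continuously differentiable in $L^2$. Its derivative is nonzero, since it is unbounded or discontinuous at $x=\theta$.

This proves (B.2) for nearby parameter values. The parameter is identifiable as the only singular point of the density, so compactness extends (B.2) to all pairs.

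*The limit for $\alpha>0$.* Here $\sup|\xi_t|\to0$, and $E_\theta e^{\xi_t}=1$ gives $E_\theta\xi_t\sim-E_\theta\xi_t^2/2$. By (C.1),
$$
nE_\theta(\xi_{\epsilon u}-\xi_{\epsilon v})^2\to\sigma^2|u-v|^\kappa,
$$
where $\sigma^2=c_\alpha\lambda\beta^2$ for $\alpha<1/2$ and $\sigma^2=I$ for $\alpha>1/2$. The Lindeberg central limit theorem gives
$$
\log Z^*(u)=\sigma W(u)-\sigma^2|u|^\kappa/2,
$$
where $W$ is centered Gaussian with $W(0)=0$ and $E\{W(u)-W(v)\}^2=|u-v|^\kappa$. Self-similarity shows that $V\propto\sigma^{-4/\kappa}$. This gives the last two rows of the table.

*The limit for $\alpha=0$.* Differentiating $\int f=1$ gives $E_\theta S=\lambda(e^\beta-1)$. In (C.1), apply the law of large numbers to $S$ and the Poisson limit to the counts of observations near $\theta$. With independent unit-rate Poisson processes $N_\pm$, we obtain
$$
\log Z^*(u)=\lambda(e^\beta-1)u+\begin{cases}-\beta N_+(\lambda e^\beta u)&(u\ge0),\\ \beta N_-(-\lambda u)&(u<0).\end{cases}
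$$
Let $v_0(\beta)$ be the value of $E\zeta^2$ when $\lambda=1$. Rescaling $u$ gives $V=v_0(\beta)/\lambda^2$.

### C.3. Two unknown endpoints

Let $T_{i\theta}$ be the inverse of $x_\theta(\omega)=\omega+\sum_{r=1}^2(\theta_r-\theta_r^0)\varrho_r(\omega)$. The smooth functions $\varrho_r$ have disjoint compact supports in $(0,1)$, and $\varrho_r=1$ near $\theta_r^0$. Then
$$
\chi_i=1(\theta_1^0+t_1<\omega<\theta_2^0+t_2),\qquad l_i=\psi\{x_\theta(\omega),\theta+t\}+\log x_\theta'(\omega).
$$
Take $M_i$ constant. Let $\eta_i=C\epsilon R$ on $(\theta_1^0+\epsilon R,\theta_2^0-\epsilon R)$, and let $\eta_i=1$ elsewhere. Then $d_i\le CR/n$, which proves Assumption 2.

For nearby parameter values, the common support contributes $O(|t|^2)$ to $H^2$, and the symmetric difference of the supports contributes a quantity of exact order $|t|$. Together with identifiability and compactness, this gives (B.2) with $\kappa=1$.

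Differentiating $\int f=1$ gives $E_\theta\nabla_\theta\psi=(\lambda_1,-\lambda_2)^{\mathsf T}$. The law of large numbers and the joint limit of the sample extremes yield
$$
Z^*(u)=e^{\lambda_1u_1-\lambda_2u_2}\,1(u_1<\mathcal E_1/\lambda_1,\ u_2>-\mathcal E_2/\lambda_2),
$$
where $\mathcal E_1,\mathcal E_2$ are independent standard exponential variables. Hence $\zeta=\{(\mathcal E_1-1)/\lambda_1,\,(1-\mathcal E_2)/\lambda_2\}^{\mathsf T}$, which gives the stated $V$.

### C.4. Volatility over a fixed time span

*Assumption 2.* Use one block, and let $T_{1\theta}$ map the data to the residuals
$$
\omega_k=n^{1/2}(X_k-X_{k-1})e^{-\psi(X_{k-1},\theta)}.
$$
Regard $X_k$ as a function of $(\theta,\omega)$. Put
$$
\rho_k=\psi(X_{k-1},\theta+t)-\psi(X_{k-1},\theta),\qquad a_k=(1-e^{-2\rho_k})/2 .
$$
We can take $\chi_1$ to be the standard normal density on $\mathbb R^n$ and
$$
l_1=\log Z_\theta(u)=\sum_{k=1}^n\{a_k(\omega_k^2-1)+(a_k-\rho_k)\}.\tag{C.2}
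$$

The following moments are taken under $u=0$, where $\omega$ is standard normal. Each $\theta$-derivative of $X_k$ obeys a linear recursion with bounded coefficient, forced by polynomials in the lower derivatives with bounded coefficients. By induction, the Burkholder and discrete Gronwall inequalities bound all its moments, uniformly in $k$, $n$ and $\theta\in G$.

For $|u|\le R$, it follows that $a_k$ and its $(\theta,u)$-derivatives are $O(\epsilon R)$ in every $L^q$. Likewise, $a_k-\rho_k$ and its derivatives are $O(\epsilon^2R^2)$. These quantities depend only on $\omega_1,\dots,\omega_{k-1}$. Burkholder's inequality applied to (C.2) thus shows that every derivative of $l_1$ is $O(R^2)$ in $L^4$.

On $G\times[-R,R]$, a smooth function $F$ satisfies
$$
\sup|F|\le C\iint\bigl(|F|+|\partial_\theta F|+|\partial_uF|+|\partial_\theta\partial_uF|\bigr)\,d\theta\,du .
$$
Therefore $M_1=1+\sup|\partial_\theta l_1|+\sup|\partial_\theta^2l_1|$ is $O(R^3)$ in $L^4$. Assumption 2 holds with $\eta_1\equiv1$.

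*Condition (B.1).* Two normal laws with the same mean, whose log standard deviations differ by $\rho$, have affinity $(\cosh\rho)^{-1/2}$. By successive conditioning, the affinity between the laws at $\theta+\epsilon u$ and $\theta+\epsilon v$ lies between
$$
\{\cosh(C\epsilon|u-v|)\}^{-n/2}\quad\text{and}\quad\{\cosh(c\epsilon|u-v|)\}^{-n/2}.
$$
Since $\Theta$ is bounded, (B.1) holds with $\varsigma=1$.

*The limit.* With $h_k=\partial_\theta\psi(X_{k-1},\theta)$, (C.2) gives
$$
\log Z_\theta(u)=un^{-1/2}\sum_kh_k(e_k^2-1)-u^2n^{-1}\sum_kh_k^2+o_p(1).
$$
Realize $e_k$ as $n^{1/2}(W_{k/n}-W_{(k-1)/n})$. Then $X_{\lfloor ns\rfloor}$ is the Euler scheme for $Y_s$ and converges to it in mean square, uniformly in $s$. Since $e_k$ and $e_k^2-1$ are uncorrelated, Donsker's theorem shows that $W$ and $(2n)^{-1/2}\sum_{k\le ns}(e_k^2-1)$ converge jointly to independent Brownian motions.

Approximate $h_k$ by the value of $\partial_\theta\psi(Y_s,\theta)$ at the preceding point of a fixed grid. By orthogonality of martingale increments, the resulting $L^2$ error in the first term tends to zero as first $n\to\infty$ and then the mesh tends to zero. Hence
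$$
\log Z^*(u)=uJ^{1/2}\mathcal N-u^2J/2,
$$
where $\mathcal N$ is standard normal and independent of $J$. This is the mixed normal limit familiar from Dohnal (1987). Thus $\zeta=J^{-1/2}\mathcal N$ and $V=E_\theta(J^{-1})$.
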